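# Hodgkin-Huxley systems with finitely many ion channels under Ornstein-Uhlenbeck noise: approximation in total variation and efficient inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hodgkin-Huxley neuron receives input $\vartheta\,dt+dX_t$, where $X$ is an Ornstein-Uhlenbeck process with backdriving force $\tau$. Its ion channels are hidden Markov chains whose number is proportional to $N$. The membrane potential is observed continuously on $[0,n]$. Kinetics, conductances, the ratio of sodium to potassium channels and the starting values are known.

We prove that the law of the observation is within $O(\sqrt n\,N^{\delta-1})$ in total variation of a conditionally Gaussian Langevin model, for every $\delta>0$. We then let $n,N\to\infty$. The rate $n^{3/2}$ for $\vartheta$, known for deterministic gating, persists while $n=O(\sqrt N)$, and we identify the limit experiment in this range. For $\sqrt N\ll n\le N^{2-\delta}$ we prove local asymptotic normality in $(\vartheta,\tau,N)$, with rate $\sqrt{nN}$ for $\vartheta$ and relative precision $N^{1/4}/\sqrt n$ for $N$. If moreover $n\ge\sqrt N\log^2N$ and $(\vartheta,\tau)$ is interior to a known compact rectangle, an estimator computed from a Kalman-Bucy filter is efficient for all three parameters.

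## 1 Introduction

Several papers treat Hodgkin-Huxley neurons whose only source of randomness is the dendritic input. With a constant signal $\vartheta>0$ the system is
$$
\begin{aligned}
dV_t&=\vartheta\,dt+dX_t-F(V_t,\mathsf n_t,\mathsf m_t,\mathsf h_t)\,dt,\qquad dX_t=-\tau X_t\,dt+\sqrt c\,dW_t,\\
dj_t&=[\alpha_j(V_t)(1-j_t)-\beta_j(V_t)j_t]\,dt,\qquad j\in\{\mathsf n,\mathsf m,\mathsf h\}.
\end{aligned}\tag{1}
$$
Ergodicity is due to Höpfner, Löcherbach and Thieullen [HLT] and Höpfner [H23]. Holbach [Hol] studied inference for periodic signals. Höpfner [H20] proved local asymptotic normality (LAN) when the membrane potential $V$ in (1) is observed on $[0,n]$, and found that $\vartheta$ can be estimated at rate $n^{3/2}$. This rate depends on the gating equations being exact: they make it possible to recover $\vartheta t+X_t$ from $V$ without error.

The gating equations, however, describe infinitely many channels. A real membrane has finitely many, which switch at random, cannot be observed, and feed back into $V$. Fox and Lu [FL] replaced these Markov chains by Langevin equations, and Goldwyn and Shea-Brown [GS] compare such approximations by simulation. Kurtz [K] and Pakdaman, Thieullen and Wainrib [PTW] prove limit theorems on bounded time intervals. Prodhomme [Pr] obtains Gaussian couplings over long intervals near a stable equilibrium. Moffatt [Mo] and Münch et al. [Mü] use Kalman filters to approximate the likelihood of channel ensembles. We know of no earlier efficiency theory for a freely spiking neuron with a large hidden population of channels.

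We replace the gating equations in (1) by $N$ identical units of Markov channels. The parameter is $\theta=(\vartheta,\tau,N)$; all other constants and the starting values are known. Let $P_\theta$ be the law of $V$ on $[0,n]$, and $G_\theta$ its law in the Langevin model of [FL], in the form used in [GS]. For every $\delta>0$ we obtain the following.

*i)* Locally uniformly in $(\vartheta,\tau)$, for all $n,N\ge1$,
$$d_{TV}(P_\theta,G_\theta)\le C_\delta\,\sqrt n\,N^{\delta-1}.$$
So the Langevin model reproduces every statistic of the voltage trace up to time $N^{2-\delta}$, as $N\to\infty$. No stability of the voltage dynamics is assumed.

*ii)* As $n,N\to\infty$, channel noise is asymptotically invisible if and only if $n/\sqrt N\to0$. It can be detected with vanishing error if and only if $n/\sqrt N\to\infty$. In between, the limit experiment for $\vartheta$ and $N$ is a straight line plus a Brownian motion, observed in white noise.

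*iii)* If $\sqrt N\ll n\le N^{2-\delta}$, the Markov model is LAN with local scale and information
$$
\psi_n=\operatorname{diag}\Big(\frac1{\sqrt{nN}},\ \frac1{\sqrt n},\ \frac{N^{5/4}}{\sqrt n}\Big),\qquad
J=\operatorname{diag}\Big(\frac1\Sigma,\ \frac1{2\tau},\ \frac\tau8\sqrt{\frac\Sigma c}\Big).\tag{2}
$$
Here $\Sigma>0$ is the variance per unit time of the charge through one unit clamped to a typical trajectory of (1). If also $n\ge\sqrt N\log^2N$, and $(\vartheta,\tau)$ is interior to a known compact rectangle, we construct an estimator which attains the local asymptotic minimax bound.

Thus the rate $n^{3/2}$ ends at the time when the number of channels starts to show in the voltage trace. Heuristically, the input reconstructed as in [H20] is $\vartheta t+X_t-A_t$, where the excess charge $A$ resembles a Brownian motion with variance $\Sigma/N$. Averages of $X$ and of $A$ over time $t$ have sizes $t^{-1/2}$ and $(t/N)^{1/2}$, and these meet at $t=\sqrt N$. The early threshold is due to the input model of [H20]. Under white input noise, the channels remain invisible up to time $N^{2-\delta}$ (Remark 1).

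The proof of *i)* combines Lindeberg's replacement method, a leave-one-out argument, and coupling by change of measure in the spirit of [ATW]. Its key point is that the two channel types have different reversal potentials, so that hidden noise can absorb any misplaced charge. The constant $1/8$ in (2) is familiar from diffusions with measurement error [GJ]. Our estimator uses Le Cam's discretization and quadratic fit [LY]. We do not treat estimation for fixed $N$ or for $n\ge N^2$, and we do not claim that the bound in *i)* is sharp.

Section 2 defines the models and $\Sigma$. Section 3 proves *i)* as Theorem 1. Section 4 analyses the filter, then proves *ii)* in Theorem 2 and Corollary 1, and *iii)* in Theorems 3 and 4.

## 2 The models and some functionals of the channel process

The function $F$ and the rates are those of [H20], written out in [H23, (2.2)–(2.3)]. The rates are smooth, and
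$$e^{-C(1+|v|)}\le\alpha_j(v),\beta_j(v)\le e^{C(1+|v|)},\qquad \alpha_j(v)+\beta_j(v)\ge\gamma>0.\tag{3}$$
The constant $c>0$ is fixed. Constants $C$ never depend on $n$, $N$ or time.

A *unit* carries fixed positive numbers of potassium channels (four $\mathsf n$-gates each) and sodium channels (three $\mathsf m$-gates and one $\mathsf h$-gate each). A gate of type $j$ opens at rate $\alpha_j(V_t)$ and closes at rate $\beta_j(V_t)$. A channel conducts when all its gates are open.

Let $I$ be the set of gate configurations of a unit, $q_v(i,i')$ the jump rates, and $o_K(i),o_{Na}(i)$ the fractions of conducting channels. Let $e_i$ be the unit vectors of $\mathbb R^I$, and $T=\{z\in\mathbb R^I:\sum_iz(i)=0\}$. Define
$$f(v)(i)=36\,o_K(i)(v+12)+120\,o_{Na}(i)(v-120)+0.3(v-10.6),$$
$$Q(v)e_i=\sum_{i'}q_v(i,i')(e_{i'}-e_i),\qquad \Gamma(v,p)=\sum_{i,i'}p(i)q_v(i,i')(e_{i'}-e_i)(e_{i'}-e_i)^\top .$$

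The *Markov model* has $N$ units $\eta^1,\dots,\eta^N$, the process $X$ of (1), and
$$dV_t=\vartheta\,dt+dX_t-\frac1N\sum_{k=1}^Nf(V_t)(\eta^k_t)\,dt .$$
As in [H20], the values $V_0$, $X_0$ and $(\mathsf n_0,\mathsf m_0,\mathsf h_0)\in(0,1)^3$ are fixed and known. At time $0$ the gates are independent, and those of type $j$ are open with probability $j_0$.

Let $p_0$ be the law of $\eta_0^k$, and solve $\dot p_t=Q(V_t)p_t$ along the path of $V$. Write
$$f_t=f(V_t),\quad Q_t=Q(V_t),\quad \Gamma_t=\Gamma(V_t,p_t),\quad \Lambda^\circ_t=\operatorname{diag}p_t-p_tp_t^\top .$$
Then $p_t$ is the product law given by the gating equations in (1), so $f_t\cdot p_t=F(V_t,\mathsf n_t,\mathsf m_t,\mathsf h_t)$. Differentiation gives $\dot\Lambda^\circ=Q\Lambda^\circ+\Lambda^\circ Q^\top+\Gamma$. With $z_t=N^{-1}\sum_ke_{\eta_t^k}-p_t\in T$ we have
$$dV_t=\vartheta\,dt+dX_t-f_t\cdot(p_t+z_t)\,dt,\qquad dz_t=Q_tz_t\,dt+dM_t,\tag{4}$$
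where $M$ is the compensated sum of jumps.

The *Langevin model* keeps (4) and the equations for $X$ and $p$, but puts
$$dM_t=\varepsilon\,\Gamma_t^{1/2}dB_t,\qquad z_0\sim\mathcal N(0,\varepsilon^2\Lambda_0^\circ),\qquad\varepsilon=N^{-1/2}.\tag{5}$$
Here $B$ is a Brownian motion in $T$, and $B,W,z_0$ are independent. The process is killed if it explodes. This model makes sense for real $N$. For $N=\infty$ both models are (1).

*Clipping at scale $m$* means replacing $v$ by $v^\flat$ in $f,Q,\Gamma$. The map $v\mapsto v^\flat$ is smooth with bounded derivatives, equals $v$ for $|v|\le(\log m)^{2/3}$, and is bounded by $2(\log m)^{2/3}$. We then write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le C_\delta m^\delta b$ for every $\delta>0$.

**Lemma 1.** The following holds, locally uniformly in $(\vartheta,\tau)\in(0,\infty)^2$.

a) For every continuous path $V$, the propagator of $\dot y=Q_ty$ satisfies $|R(t,s)y|\le Ce^{-\gamma(t-s)}|y|$ for $y\in T$.

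b) There is $w\in T$ with $f(v)\cdot w=1$ for all $v$.

c) In the Markov model with $N\le\infty$,
$$|V_t|\le C\Big(1+|X_t|+\int_0^te^{-0.3(t-s)}|X_s|\,ds\Big).$$
The probability that $|V|$ exceeds $(\log m)^{2/3}$ before time $m^2$ decays faster than every power of $m$.

d) After clipping, $f_t$, $Q_t$, $\Gamma_t$ and the inverse of $\Gamma_t$ on $T$ are $\tilde O(1)$. In the Markov model clipped at scale $N$, $\big\|\sup_{t\le s\le t+1}|z_s|\big\|_{L^q}\lesssim N^{-1/2}$ for every $q<\infty$.

**Proof.** a) Run each gate by resampling it at rate $\alpha_j+\beta_j\ge\gamma$. Two units which use the same resamplings agree once every gate has been resampled. The vectors $e_i-e_{i'}$ span $T$.

b) Let all gates be closed in $i_0$. Let exactly the potassium gates be open in $i_1$, and exactly the sodium gates in $i_2$. Take
$$w=\frac1{132}\Big(\frac{e_{i_1}-e_{i_0}}{36}-\frac{e_{i_2}-e_{i_0}}{120}\Big).$$

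c) The ionic current is $g_tV_t-\tilde g_t$ with $0.3\le g_t\le C$ and $|\tilde g_t|\le C$. Solve $\frac d{dt}(V-X)=\vartheta+\tilde g-gX-g(V-X)$. The supremum of $|X|$ over a unit interval has uniformly Gaussian tails.

d) By (3), all nonzero clipped rates lie between $e^{-C(\log m)^{2/3}}$ and its reciprocal. The gating equations give a lower bound of the same form for all $p_t(i)$. Single flips connect $I$, which proves the first claim. For the second, integration by parts gives
$$z_t=R(t,0)(z_0+M_t)-\int_0^tR(t,s)Q_s(M_t-M_s)\,ds.\tag{6}$$
The jumps of $M$ have size $\sqrt2/N$ and total rate $\tilde O(N)$. Apply a) and the Burkholder-Davis-Gundy inequality. $\square$

Define
$$r_t^\circ=\int_0^tR(t,s)\Lambda_s^\circ f_s\,ds,\qquad\sigma_t=2f_t\cdot r^\circ_t .$$
If one unit is clamped to a prescribed path $V$, the charge passing through it up to time $t$ has variance $\int_0^t\sigma_sds$.

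By [H23, Theorem 3.1], the process $(V,\mathsf n,\mathsf m,\mathsf h,X)$ in (1) is positive Harris recurrent for all $\vartheta,\tau,c>0$. We use only that it has exactly one invariant probability.

**Lemma 2.** Fix $(\vartheta,\tau)$.

a) For $N=\infty$, the process $\Xi=(V,\mathsf n,\mathsf m,\mathsf h,X,r^\circ)$ has a unique invariant probability $\pi$, and $\Sigma:=\pi(\sigma)\in(0,\infty)$.

b) Let $n\to\infty$, $\sqrt n\le N\le\infty$ and $l=n^{1/8}$. Then, in $P_\theta$-probability,
$$\sup_{0\le t\le n-l}\Big|\frac1l\int_t^{t+l}\sigma_s\,ds-\Sigma\Big|\longrightarrow0.\tag{7}$$

**Proof.** 1) In a two-sided stationary version, $V$ has all moments, by the proof of Lemma 1c). Lemma 1a) then forces $r_t^\circ=\int_{-\infty}^tR(t,s)\Lambda_s^\circ f_sds$. This gives existence and uniqueness of $\pi$, and finiteness of $\Sigma$.

The matrices $\Lambda^\circ$ and $\Gamma$ are positive definite on $T$. With $y=(\Lambda^\circ)^{-1}r^\circ\in T$, the equations for $r^\circ$ and $\Lambda^\circ$ give
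$$\tfrac d{dt}(r^\circ\cdot y)=\sigma-y\cdot\Gamma y .$$
Since $r^\circ\cdot y$ is stationary, the ergodic theorem yields $\Sigma=\pi(y\cdot\Gamma y)$. If $\Sigma=0$, then $r^\circ\equiv0$, hence $\Lambda^\circ f\equiv0$. All components of $f$ would then be equal, contradicting Lemma 1b).

2) By Lemma 1, $|\Xi_t|\le C(1+|X_t|+\int_0^te^{-\gamma'(t-s)}|X_s|ds)$ for some $\gamma'>0$. The $L^4[t,t+l+1]$-norm of the right side has mean $O(l^{1/4})$. It is a Lipschitz function of $W$ in the Cameron-Martin norm, uniformly in $t$ and $l$. Gaussian concentration and a union bound over integers $t$ show that, with probability tending to one, the average of $|\Xi|^4$ over every window in (7) is at most $C$.

Let $\mathcal A$ be the generator of $\Xi$ for $N=\infty$, and let $\varphi\in C_c^\infty$. In the Markov model, $\varphi(\Xi_t)$ has drift $\mathcal A\varphi-(f\cdot z)\,\partial_v\varphi$ and a bounded diffusion coefficient. By Lemma 1c) and d), $\sup_{t\le n}|z_t|\to0$ in probability. The exponential martingale inequality now shows that the window averages of $\mathcal A\varphi(\Xi)$ tend to zero in probability, uniformly over the windows.

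Choose events of probability tending to one on which the moment bound holds and these averages tend to zero for a countable dense family of $\varphi$. For each $n$, pick any path in this event and any window. The occupation measures are tight, and every limit annihilates all $\mathcal A\varphi$. The martingale problem for $\mathcal A$ is well posed, so such a measure is invariant by Echeverría's theorem [EK, Theorem 4.9.17]. It therefore equals $\pi$. Since $|\sigma|\le C(1+|\Xi|^2)$, this proves (7). $\square$

## 3 Approximation in total variation

In this section $N$ is large, $1\le n\le N^2$, and both models are clipped at scale $N$. Put $H=\sqrt N$, and write $x=(z,X)\in T\times\mathbb R$ for the hidden state.

The symbol $E$ is expectation in the Markov model. Given a path of $V$ up to time $t$, the symbol $E^{t,x}$ is expectation for its continuation by the Langevin equations from hidden state $x$. In both cases $(\mathcal F_s)$ is the full filtration.

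The next lemma shows that a shift of the hidden state can be removed within time $H$, without changing $V$.

**Lemma 3.** For $y\in T\times\mathbb R$ there is a process $(y_s)_{s\ge t}$, adapted to $V$, with $y_t=y$ and $y_s=0$ for $s\ge t+H$, such that for bounded measurable $\Psi$
$$E^{t,x+y}\Psi(V,x_\cdot)=E^{t,x}\big[\Psi(V,x_\cdot+y_\cdot)\,\mathcal E^y_{t+H}\big],\qquad \mathcal E^y=\exp\big(y\cdot\mathbf M-\tfrac12y\cdot\langle\mathbf M\rangle y\big).$$
Here $\mathbf M$ is a continuous vector martingale which does not depend on $y$. It vanishes at $t$, is constant after $t+H$, and satisfies $|\langle\mathbf M\rangle|\lesssim H$.

**Proof.** Write $y=(y^z,y^X)$ and $t'=t+H/2$. Let $\varphi$ be the symmetric tent function on $[t',t+H]$ with integral one. Put $y_s^X=y^X+\int_t^sf_u\cdot y^z_u\,du$ and
$$y_s^z=\Big(1-\frac{2(s-t)}H\Big)R(s,t)y^z\quad(s\le t'),\qquad y_s^z=-y^X_{t'}\,\varphi(s)\,w\quad(s\ge t').$$
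Because $f\cdot w=1$, both components vanish from $t+H$ on. Lemma 1 gives $|y_s|\lesssim|y|$ and $|\dot y_s^z-Q_sy_s^z|\lesssim|y|/H$.

The pair $(V,x_\cdot+y_\cdot)$ solves the Langevin equations with $dW$ and $dB$ replaced by
$$dW+c^{-1/2}(f_s\cdot y_s^z+\tau y_s^X)\,ds,\qquad dB+\sqrt N\,\Gamma_s^{-1/2}(\dot y_s^z-Q_sy_s^z)\,ds .$$
The added drifts are linear in $y$. Their squared $L^2$-norm is $\lesssim|y|^2(H+N/H)=2H|y|^2$. Girsanov's theorem gives the claim. $\square$

Fix a functional $\Phi\in[0,1]$ which is a smooth function, with bounded derivatives, of finitely many values $V_{t_i}$ with $t_i\le n$. All bounds below are uniform in $\Phi$. Define
$$U_t(x)=E^{t,x}\Phi,\qquad U_t=U_t(x_t),\qquad\mathcal V_t(x)=\operatorname{Var}^{t,x}(U_{t+H}),\qquad g_t=E\,\mathcal V_t(x_t).$$
For $t\ge n$ we have $U_t=\Phi$ and $g_t=0$.

Let $|y|\le1/H$ and $k\le3$. By Lemma 3, every $L^q$-norm of $\nabla_y^k\mathcal E^y_s$ is $\lesssim H^{k/2}$. The same holds, conditionally on $\mathcal F_s$, for derivatives of $\mathcal E^y_{s'}/\mathcal E^y_s$ with $s'\ge s$. For $k\ge1$ these derivatives have mean zero. Differentiating $U_t(x+y)=E^{t,x}[U_{t+H}\mathcal E^y_{t+H}]$ therefore gives
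$$|\nabla^kU_t(x+y)|\lesssim H^{k/2}\,\mathcal V_t(x)^{1/2},\qquad k=1,2,3,\quad|y|\le1/H.\tag{8}$$

Let $u_s(x)$ be either $U_s(x)$, or $E^{s,x}(U_{t'}-a)^2$ for $s\le t'$ and a constant $a$. It is a function of $s,V_s,p_s,x$ and the past values $V_{t_i}$. The clipped Langevin coefficients are smooth. Derivatives of the diffusion coefficients are bounded, those of the drift grow at most linearly in $z$, and $\sup|z|$ has Gaussian tails on bounded intervals. Hence the flow can be differentiated under the expectation, and $u$ solves the backward equation classically between the times $t_i$.

By Itô's formula, the drift of $u_s(x_s)$ in the *Markov* model is the difference of the two generators:
$$\mathcal Du=N\sum_{i,i'}(p+z)(i)\,q_{V^\flat}(i,i')\Big[u\Big(z+\frac{e_{i'}-e_i}N\Big)-u(z)-\frac{e_{i'}-e_i}N\cdot\nabla_zu\Big]-\frac1{2N}\Gamma(V^\flat,p):\nabla_z^2u .$$
Since $\Gamma(v,\cdot)$ is linear, Taylor's formula yields
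$$\Big|\mathcal Du-\frac1{2N}\Gamma(V^\flat,z):\nabla_z^2u\Big|\lesssim N^{-2}\sup_{|y|\le1/H}|\nabla^3u(x+y)|.\tag{9}$$

**Lemma 4.** Let $d=\log^2N$, and let $Y$ be $\mathcal F_t$-measurable with $|Y|\le1$. For $t'\ge t$,
$$|E[Y(U_{t'}-U_t)]|\lesssim N^{-5/4}\int_t^{t'}\sqrt{g_s}\,ds+N^{-1}\int_t^{t+d}\sqrt{g_s}\,ds .$$

**Proof.** By (8), (9) and Lemma 1d), $E|\mathcal DU_s|\lesssim N^{-1}\sqrt{g_s}$. This handles $s\le t+d$. For $s>t+d$, the Taylor remainder contributes $\lesssim N^{-2}H^{3/2}\sqrt{g_s}=N^{-5/4}\sqrt{g_s}$.

Write $\Gamma(V^\flat_s,z):\nabla_z^2U_s(x)=z\cdot\Psi(x)$, where $\Psi(x)(i)=\Gamma(V^\flat_s,e_i):\nabla_z^2U_s(x)$. Also write $z=N^{-1}\sum_k\xi^k$ with $\xi^k=e_{\eta^k}-p$. It remains to prove, for each $k$,
$$|E[Y\xi^k_s\cdot\Psi(x_s)]|\lesssim N^{-1}H^{3/2}\sqrt{g_s}.\tag{10}$$

We remove the feedback of unit $k$ on $[s-d,s]$. Define $x^*=(z^*,X^*)$ there by
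$$z_u^*=z_u-\xi_u^k/N,\qquad X_u^*=X_u-\frac1N\int_{s-d}^uf_v\cdot\xi_v^k\,dv .$$
Then $|x_s^*-x_s|\lesssim1/N$, and
$$dV=\vartheta\,du+dX^*-f\cdot(p+z^*)\,du,\qquad dX^*=-\tau X^*du+\sqrt c\,dW^*,$$
where $W^*$ differs from $W$ by a drift of size $\tilde O(1/N)$. Let $D$ be the Girsanov density which makes $W^*$ a Brownian motion on $[s-d,s]$. Then $\|D-1\|_{L^2}\lesssim1/N$.

Construct the jumps by thinning independent Poisson measures. Under $D$, and given $\mathcal F_{s-d}$, the pair $(V,x^*)$ is driven only by $W^*$ and the Poisson measures of the other units. These are independent of the Poisson measure of unit $k$. So the conditional mean of $\xi_s^k$, given $\mathcal F_{s-d}$ and $(V,x^*)$, is $R(s,s-d)\xi^k_{s-d}=O(e^{-\gamma d})$. Now split
$$\Psi(x_s)=[\Psi(x_s)-\Psi(x_s^*)]+(1-D)\Psi(x_s^*)+D\Psi(x_s^*).$$
By (8) and Cauchy-Schwarz, the three contributions to (10) are $\lesssim\sqrt{g_s}$ times $H^{3/2}/N$, $H/N$ and $He^{-\gamma d}$, respectively. $\square$

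**Lemma 5.** We have $\int_0^ng_t\,dt\lesssim H$.

**Proof.** 1) We compare the Langevin variance $g_t$ with increments of $U$ in the Markov model. Fix $t$ and $a\in[0,1]$. For $1\le j\le5$ put $s_j=t+jH$ and
$$u^j_s(x)=E^{s,x}(U_{s_j}-a)^2,\qquad t\le s\le s_j .$$
Apply Lemma 3 at time $s$, and use Bayes' formula at time $s_j$. Since $\mathcal E^y$ is constant after $s_{j+1}$,
$$u_s^j(x+y)=E^{s,x}\Big[\mathcal E^y_{s_j}\Big(E^{s,x}\big[(U_{s_{j+1}}-a)\,\mathcal E^y_{s_{j+1}}/\mathcal E^y_{s_j}\ \big|\ \mathcal F_{s_j}\big]\Big)^2\Big].$$
Differentiate in $y$. By conditional Cauchy-Schwarz, a $k$-th derivative of the inner expectation is $\lesssim H^{k/2}\sqrt Z$, where $Z=E^{s,x}[(U_{s_{j+1}}-a)^2\mid\mathcal F_{s_j}]$.

For any $Z\in[0,1]$ and any $Y$ whose moments are all $\tilde O(1)$, splitting at $|Y|=N^\delta$ gives
$$\mathbb E[|Y|Z]\lesssim\mathbb EZ+N^{-3}.\tag{11}$$
Applying this to the derivatives of $\mathcal E^y_{s_j}$, we obtain for $k\le3$ and $|y|\le1/H$
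$$|\nabla^ku_s^j(x+y)|\lesssim H^{k/2}\big(u_s^{j+1}(x)+N^{-3}\big).$$
Hence, by (9),
$$|\mathcal Du_s^j|\lesssim N^{-1}(1+\sqrt N|z_s|)(u_s^{j+1}+N^{-3}).$$

Condition on $\mathcal F_t$, take $a=U_t$, and put $\bar u_j=\sup_{t\le s\le s_j}Eu_s^j(x_s)$. Integrate the drift from $s$ to $s_j$, using (11) and Lemma 1d). This gives
$$\bar u_j\le E(U_{t+jH}-U_t)^2+\tilde O(N^{-1/2})(\bar u_{j+1}+N^{-3}),\qquad j\le4 .$$
Since $g_t\le\bar u_1$ and $\bar u_5\le1$,
$$g_t\lesssim\sum_{j=1}^4E(U_{t+jH}-U_t)^2+N^{-2}.\tag{12}$$

2) Write
$$E(U_{t+jH}-U_t)^2=\big(EU_{t+jH}^2-EU_t^2\big)-2E[U_t(U_{t+jH}-U_t)],$$
and integrate over $t\in[0,n]$. The first difference contributes at most $jH$. For the last term use Lemma 4 with $Y=U_t$, then Fubini and Cauchy-Schwarz. With $\mathcal G=\int_0^ng_tdt$, inequality (12) gives
$$\mathcal G\lesssim H+HN^{-5/4}\sqrt{n\mathcal G}.$$
Therefore $\mathcal G\lesssim H(1+n/N^2)\le2H$. $\square$

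**Theorem 1.** For every $\delta>0$ and every compact $\Theta\subset(0,\infty)^2$ there is $C$ such that the unclipped models satisfy
$$d_{TV}(P_\theta,G_\theta)\le C\sqrt n\,N^{\delta-1}\qquad\text{for all }(\vartheta,\tau)\in\Theta,\ N\in\mathbb N,\ n\ge1 .$$

**Proof.** We may assume that $N$ is large and $n\le N^2$. In the clipped models, Lemmas 4 and 5 give
$$|E\Phi-EU_0(x_0)|\lesssim N^{-5/4}\sqrt{nH}+N^{-1}\lesssim\sqrt n/N .$$
By (8), $|\nabla^3U_0|\lesssim H^{3/2}$ everywhere. Replace the $N$ independent summands $\xi_0^k/N$ of $z_0$, one at a time, by centred Gaussian vectors with the same covariance. This changes $EU_0(x_0)$ by $\lesssim N^{-2}H^{3/2}=N^{-5/4}$, and turns it into the Langevin expectation of $\Phi$.

The functionals $\Phi$ determine the total variation distance, so the bound holds for the clipped models. Each model agrees with its clipped version until $|V|$ exceeds $(\log N)^{2/3}$. Removing the clipping therefore adds at most the probability of this event in the Markov model, which is negligible by Lemma 1c). $\square$

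**Remark 1.** For white input noise, that is $\tau=0$, even deterministic gating is accurate:
$$d_{TV}(P_{(\vartheta,0,N)},P_{(\vartheta,0,\infty)})\le C_\delta\sqrt n\,N^{\delta-1}.$$
Indeed, the proof of Lemma 1c) works with $X$ replaced by an Ornstein-Uhlenbeck process driven by $\sqrt c\,W$, so we may clip. Let $\Psi_s=E[z_s\mid V_u,\,u\le s]$. Removing one unit as in Lemma 4, from time $0$ if $s<d$, gives $E|\Psi_s|^2=E[z_s\cdot\Psi_s]\lesssim N^{-1}\|\Psi_s\|_{L^2}$. The relative entropy $\frac1{2c}\int_0^nE(f_s\cdot\Psi_s)^2ds$ is thus $\lesssim n/N^2$, and Pinsker's inequality applies.

## 4 The statistical model

Fix $(\vartheta,\tau)$ in the interior of a compact rectangle $\Theta\subset(0,\infty)^2$. The symbol $\Sigma$ always refers to this true value. Let $n\to\infty$, and let $N=N_n\in\mathbb N\cup\{\infty\}$ satisfy $n\le N^{2-\delta}$ for some fixed $\delta\in(0,3/2)$.

We now clip at scale $n$, so $\lesssim$ refers to $n$, and $G_\theta$ denotes the clipped Langevin law. By Theorem 1 and Lemma 1c),
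$$d_{TV}(P_{\theta'},G_{\theta'})\to0\quad\text{whenever }(\vartheta',\tau')\in\Theta,\ N'\in\mathbb N\cup\{\infty\},\ n=O(N'^{\,2-\delta}).\tag{13}$$
Thus convergence in law and in probability transfers between the models. Also $dP_{\theta'}/dP_\theta-dG_{\theta'}/dG_\theta\to0$ in probability, because corresponding densities are close in $L^1$. So tight expansions of log-likelihood ratios transfer as well.

Let $\Omega_n$ be the event that $\sup_{t\le n}|V_t|\le(\log n)^{2/3}$ and that the left side of (7) is at most $\delta_n$. We choose $\delta_n\to0$ so slowly that $G_\theta(\Omega_n)\to1$. On $\Omega_n$, clipping changes none of the statistics below.

### 4.1 The filter

The input reconstructed as in [H20] is
$$\zeta_t=X_0+V_t-V_0+\int_0^tf_s\cdot p_s\,ds=\vartheta t+X_t-A_t,\qquad A_t=\int_0^tf_s\cdot z_s\,ds .$$
It generates the same filtration as $V$, and
$$d\zeta=[\vartheta-\tau(\zeta-\vartheta t)-\tau A-f\cdot z]\,dt+\sqrt c\,dW .$$
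In the Langevin model the hidden pair $(z,A)$ enters linearly, with bounded coefficients depending only on the observed past. Such a pair is conditionally Gaussian, and its conditional moments satisfy the Kalman-Bucy equations [LS, Theorems 12.6 and 12.7].

Write $\varepsilon^2\Lambda$, $\varepsilon^2r$ and $a\ge0$ for the conditional covariances of $(z,z)$, $(z,A)$ and $(A,A)$. With the gains $k=\varepsilon^2(\Lambda f+\tau r)$ and $\kappa=\tau a+\varepsilon^2f\cdot r$, these equations are
$$
\begin{aligned}
\dot\Lambda&=Q\Lambda+\Lambda Q^\top+\Gamma-\tfrac{\varepsilon^2}c(\Lambda f+\tau r)(\Lambda f+\tau r)^\top,&\Lambda_0&=\Lambda^\circ_0,\\
\dot r&=Qr+\Lambda f-\tfrac\kappa c(\Lambda f+\tau r),&r_0&=0,\\
\dot a&=2\varepsilon^2f\cdot r-\kappa^2/c,&a_0&=0.
\end{aligned}\tag{14}
$$
The conditional means start from zero and satisfy
$$
\begin{gathered}
d\hat z=Q\hat z\,dt-\frac k{\sqrt c}\,d\nu,\qquad d\hat A=f\cdot\hat z\,dt-\frac\kappa{\sqrt c}\,d\nu,\qquad\sqrt c\,d\nu=d\zeta-b\,dt,\\
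\hat X=\zeta-\vartheta t+\hat A,\qquad b=\vartheta-\tau\hat X-f\cdot\hat z .
\end{gathered}\tag{15}
$$
The innovation $\nu$ is a Brownian motion under $G_\theta$. The log-likelihood is
$$\ell_n(\theta)=\frac1c\int_0^nb\,d\zeta-\frac1{2c}\int_0^nb^2dt .$$
Primes denote quantities computed from the same path with parameter $\theta'$, and $\Delta$ denotes primed minus unprimed. Then
$$\ell_n(\theta')-\ell_n(\theta)=\frac1{\sqrt c}\int_0^n\Delta b\,d\nu-\frac1{2c}\int_0^n(\Delta b)^2dt.\tag{16}$$

Put $\lambda=\tau\varepsilon\sqrt{\Sigma/c}$ and $\lambda'=\tau'\varepsilon'\sqrt{\Sigma/c}$. Let $\chi(x)=\frac d{dx}(x\tanh x)$. For $x\ge0$ we have $0\le\chi\le2$ and $|\chi(x)-1|\le Ce^{-x}$.

**Lemma 6.** On $\Omega_n$, uniformly in $t\le n$, $(\vartheta',\tau')\in\Theta$ and $0<\varepsilon'\le n^{-1/4}$,
$$\kappa_t'=\varepsilon'\sqrt{c\Sigma}\,\big(\tanh\lambda't+o(1)\big),\qquad\partial_{\varepsilon'}\kappa_t'=\sqrt{c\Sigma}\,\big(\chi(\lambda't)+o(1)\big),$$
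$$|\partial_{\tau'}\kappa'|+|\partial_{\varepsilon'}k'|\lesssim\varepsilon',\qquad|k'|+|\partial_{\tau'}k'|\lesssim\varepsilon'^2 .$$
All error bounds are deterministic.

**Proof.** We drop the primes.

1) As long as $|\Lambda-\Lambda^\circ|+|r-r^\circ|\le1$, both $\Lambda$ and $r$ are $\tilde O(1)$. Then $\dot a<0$ whenever $a$ exceeds a level of size $\tilde O(\varepsilon)$, so $a,\kappa\lesssim\varepsilon$. Lemma 1a) now gives $|\Lambda-\Lambda^\circ|\lesssim\varepsilon^2$ and $|r-r^\circ|\lesssim\varepsilon$. For large $n$ these bounds therefore hold on all of $[0,n]$. Consequently $u=a/\varepsilon$ satisfies
$$\dot u=\varepsilon(\sigma-\tau^2u^2/c)+\tilde O(\varepsilon^2).$$

2) Let $\lambda\tanh\lambda t\le\varrho_t\lesssim\varepsilon$. Then
$$\varepsilon\int_0^te^{-\int_s^t\varrho}\,ds\le C,\qquad\varepsilon\int_0^te^{-\int_s^t\varrho}(\sigma_s-\Sigma)\,ds=o(1).\tag{17}$$
Indeed, the kernel is at most $\cosh\lambda s/\cosh\lambda t\le2e^{-\lambda(t-s)}$. On a window of length $l$ it varies by a factor $1+\tilde O(\varepsilon l)$, where $\varepsilon l\le n^{-1/8}$. Split $[0,t]$ into windows, and use $\sigma\lesssim1$ and the definition of $\Omega_n$.

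The function $\bar u=\tau^{-1}\sqrt{c\Sigma}\tanh\lambda t$ solves $\dot{\bar u}=\varepsilon(\Sigma-\tau^2\bar u^2/c)$. Apply (17) to the equation for $u-\bar u$, with $\varrho=\varepsilon\tau^2(u+\bar u)/c$. This gives $u-\bar u=o(1)$, and hence the claims on $\kappa$ and $k$.

3) Let $\partial$ be $\varepsilon\partial_\varepsilon$ or $\partial_\tau$. Put $y=\partial a/\varepsilon$ and $D=1+\sup_{t\le n}(|\partial\Lambda|+|\partial r|+|y|)<\infty$. Differentiating the first two equations of (14) and using Lemma 1a), we get $|\partial\Lambda|\lesssim\varepsilon^2D$ and $|\partial r|\lesssim\varepsilon D$. The third equation and step 2 give
$$\dot y=-2\lambda\tanh(\lambda t)\,y+o(\varepsilon)D+\begin{cases}2\varepsilon\sigma,&\partial=\varepsilon\partial_\varepsilon,\\ O(\varepsilon),&\partial=\partial_\tau.\end{cases}$$
By (17), $D\le C+o(1)D$, so $D\le C$. This proves the bounds on the derivatives. In the first case, (17) also lets us replace $\sigma$ by $\Sigma$. The resulting equation is solved by $\partial_\varepsilon(\varepsilon\bar u)=\tau^{-1}\sqrt{c\Sigma}\,\chi(\lambda t)$. Finally, $\partial_\varepsilon\kappa=\tau y+\tilde O(\varepsilon)$. $\square$

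We next approximate $\Delta b$. Let $(\vartheta',\tau')\in\Theta$ and $0\le\varepsilon'\le n^{-1/4}$. Write $\|g\|^2=n^{-1}\int_0^n|g_t|^2dt$, and set
$$\bar\varepsilon=\max(\varepsilon,\varepsilon',1/n),\qquad\rho^2=\frac{(\Delta\vartheta)^2}{\bar\varepsilon^2}+(\Delta\tau)^2+\frac{(\Delta\varepsilon)^2}{\bar\varepsilon}.$$
With $\mu=\max(\lambda,\lambda')$ and $\mu_t=\mu\tanh\mu t$, define
$$K[g]_t=\int_0^t\frac{\cosh\mu s}{\cosh\mu t}\,g_s\,ds,$$
and define $K[g\,d\nu]$ with $d\nu_s$ in place of $ds$. Then $K[g]$ solves $\dot y=-\mu_ty+g$. Its kernel is at most $\min(1,2e^{-\mu(t-s)})$, so
$$\|K[g]\|\le C\|g\|/\bar\varepsilon.\tag{18}$$
Let $\bar\chi_t$ be the average of $\chi(\tau'e\sqrt{\Sigma/c}\;t)$ over $e$ between $\varepsilon$ and $\varepsilon'$. Let $X^\nu$ solve $dX^\nu=-\tau X^\nu dt+\sqrt c\,d\nu$ from $X_0$. Our approximation is the Gaussian process
$$\Delta^\circ=\tau'\,\Delta\vartheta\,K[1]-\Delta\tau\,X^\nu+\tau'\sqrt\Sigma\,\Delta\varepsilon\,K[\bar\chi\,d\nu].\tag{19}$$

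**Proposition 1.** Fix $x\ge1$. For each such $\theta'$, the following holds on $\Omega_n$, outside an event of $G_\theta$-probability at most $e^{-xn\bar\varepsilon}+O(n^{-4})$.

a) $\|\Delta^\circ\|\le C\|\Delta b\|+o(\rho)$, with deterministic error bounds uniform in $\theta'$.

b) If $\mu-\lambda'=o(\bar\varepsilon)$, then $\|\Delta b-\Delta^\circ\|=o(\rho+\|\Delta^\circ\|)$.

**Proof.** 1) Put $Y=-\tau'\Delta\hat X$ and $v=\Delta\vartheta-f\cdot\Delta\hat z$. Since $d\nu'=d\nu-c^{-1/2}\Delta b\,dt$, equations (15) give
$$\Delta b=Y+v-\Delta\tau\,\hat X,\qquad dY=\tau'v\,dt-\frac{\tau'\kappa'}c\Delta b\,dt+\frac{\tau'}{\sqrt c}\Delta\kappa\,d\nu,$$
$$d\Delta\hat z=Q\Delta\hat z\,dt+\frac{k'}c\Delta b\,dt-\frac{\Delta k}{\sqrt c}\,d\nu .$$
Add and subtract $\mu_tY\,dt$ in the equation for $Y$. This yields the exact identity
$$\Delta b=K\Big[\Big(\mu_t-\frac{\tau'\kappa'}c\Big)\Delta b\Big]-\Delta\tau\big(\hat X-K[\mu_t\hat X]\big)+v+K[(\tau'-\mu_t)v]+\frac{\tau'}{\sqrt c}K[\Delta\kappa\,d\nu].\tag{20}$$
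By Lemma 6,
$$|\Delta k|\lesssim\bar\varepsilon|\Delta\varepsilon|+\bar\varepsilon^2|\Delta\tau|,\qquad\Delta\kappa=\sqrt{c\Sigma}\,\Delta\varepsilon\,\bar\chi+o(\sqrt{\bar\varepsilon}\,\rho).\tag{21}$$
In the stochastic integrals below we truncate each integrand at its deterministic bound. This changes nothing on $\Omega_n$.

2) The estimates in this step follow from bounds on all moments, so they fail with probability $O(n^{-4})$.

We have $d\hat X=-\tau\hat X\,dt+(\sqrt c-\kappa/\sqrt c)\,d\nu$, hence $\|\hat X-X^\nu\|\lesssim\varepsilon$. The Gaussian variables $K[\mu_tX^\nu]$ have second moments $O(\mu)$, because convolution with $e^{-\tau t}$ is bounded on $L^2$. So the second term of (20) is $-\Delta\tau X^\nu$, up to $o(\rho)$ in norm.

Formula (6), applied to the martingale part of $\Delta\hat z$, and Lemma 1a) give
$$\|f\cdot\Delta\hat z\|\lesssim\bar\varepsilon^2\|\Delta b\|+\bar\varepsilon^{3/2}\rho .$$
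Also $|\Delta\vartheta|\le\bar\varepsilon\rho$. By (18), the two terms containing $v$ equal $\tau'\Delta\vartheta K[1]$, up to $o(\rho+\|\Delta b\|)$.

3) If $g$ is adapted and $|g|\le\bar g$, then with probability at least $1-e^{-xn\bar\varepsilon}$
$$\|K[g\,d\nu]\|^2\le Cx\,\bar g^2/\bar\varepsilon.\tag{22}$$
To see this, let $dZ=-\bar\varepsilon Z\,dt+g\,d\nu$ with $Z_0=0$. Then $K[g\,d\nu]=Z+K[(\bar\varepsilon-\mu_t)Z]$ has norm at most $C\|Z\|$. Itô's formula gives $2\bar\varepsilon\int_0^nZ^2dt\le n\bar g^2+2\int_0^nZg\,d\nu$. With the stated probability, the exponential martingale inequality bounds the last term by $\bar\varepsilon\int_0^nZ^2dt+2xn\bar g^2$. This proves (22).

Apply (22) to the remainder in (21). Together with step 2,
$$\Big\|\Delta b-\Delta^\circ-K\Big[\Big(\mu_t-\frac{\tau'\kappa'}c\Big)\Delta b\Big]\Big\|=o(\rho+\|\Delta b\|).$$
Lemma 6 gives $|\mu_t-\tau'\kappa_t'/c|\le2(\mu-\lambda')+o(\bar\varepsilon)$. Both claims now follow from (18). $\square$

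### 4.2 Observation up to times of order $\sqrt N$

For $h\in\mathbb R^2\times[0,\infty)$, let $\mathcal E$ be the experiment in which one observes a variable with law $\mathcal N(h_2,2\tau)$ and, independently, the process
$$dZ_t=\frac\tau{\sqrt c}\big(h_1t+\sqrt{h_3\Sigma}\,\tilde B_t\big)dt+d\tilde W_t,\qquad Z_0=0,\quad0\le t\le1 .$$
Here $\tilde B$ and $\tilde W$ are independent Brownian motions. Put $\omega=\tau\sqrt{h_3\Sigma/c}$. The scalar Kalman-Bucy filter for the drift of $Z$ has variance $\omega\tanh\omega t$ and mean
$$\phi_t(Z)=\frac{\tau h_1}{\sqrt c}\,\frac{\tanh\omega t}\omega+\frac\omega{\cosh\omega t}\int_0^t\sinh(\omega s)\,dZ_s,$$
read by continuity at $\omega=0$. So the log-density of $Z$ with respect to Wiener measure is $\int_0^1\phi\,dZ-\frac12\int_0^1\phi^2dt$.

**Theorem 2.** Let $\theta=(\vartheta,\tau,\infty)$ and $\theta_n=(\vartheta+h_1n^{-3/2},\ \tau+h_2n^{-1/2},\ N_n)$, where $n^2/N_n\to h_3\in[0,\infty)$. Put $W_t^n=n^{-1/2}W_{nt}$. Under $P_\theta$,
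$$\log\frac{dP_{\theta_n}}{dP_\theta}=\int_0^1\phi(W^n)\,dW^n-\frac12\int_0^1\phi(W^n)^2dt-\frac{h_2}{\sqrt{cn}}\int_0^nX\,dW-\frac{h_2^2}{4\tau}+o_P(1).$$
These experiments, indexed by $h$, converge weakly to $\mathcal E$.

**Proof.** Here $\varepsilon=0$, $\nu=W$, $X^\nu=X$, $\mu=\lambda'$ and $\rho=O(n^{-1/2})$. Moreover $n\lambda'\to\omega$ and $\bar\chi_t=\tanh\lambda't$. Hence (19) gives
$$\sqrt{n/c}\;\Delta^\circ_{nt}=\phi_t(W^n)-h_2X_{nt}/\sqrt c+o_P(1)\qquad\text{in }L^2[0,1].$$
Since $x$ is arbitrary in Proposition 1b), the same holds for $\Delta b$. Insert this into (16).

We have $\int_0^1X_{nt}^2dt\to c/(2\tau)$. Also $\int_0^1\phi_t(W^n)X_{nt}\,dt\to0$ in probability. Indeed, $\phi(W^n)$ is continuous with a law not depending on $n$, and averages of $X_{nt}$ over fixed intervals tend to zero. This proves the expansion for the Langevin model, and (13) transfers it.

By the martingale central limit theorem, $(cn)^{-1/2}\int_0^nX\,dW$ is asymptotically $\mathcal N(0,1/(2\tau))$ and independent of $W^n$. The law of $W^n$ is fixed, so this convergence holds jointly with any finite number of measurable functionals of $W^n$. The limits are the log-likelihood ratios of $\mathcal E$. $\square$

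**Corollary 1.** Let $n,N\to\infty$, with no restriction on their relative size.

a) $d_{TV}(P_{(\vartheta,\tau,N)},P_{(\vartheta,\tau,\infty)})$ tends to $0$ if and only if $n^2/N\to0$. It tends to $1$ if and only if $n^2/N\to\infty$.

b) If $n^2/N$ stays bounded, no estimator of the number of units has relative error tending to zero under both $N$ and $2N$.

c) If $N$ is known and $n^2/N\to h_3<\infty$, the model is LAN in $(\vartheta,\tau)$ with rates $(n^{3/2},n^{1/2})$ and information
$$\operatorname{diag}\Big(\frac{\tau^2}c\,\frac{\omega-\tanh\omega}{\omega^3},\ \frac1{2\tau}\Big).$$
At $\omega=0$ the first entry is $\tau^2/(3c)$, the value found in [H20].

**Proof.** The laws in $\mathcal E$ are mutually equivalent, so the sequences in Theorem 2 are mutually contiguous. Passing to subsequences gives b).

If $n^2/N\to h_3<\infty$, the distance in a) converges to the corresponding distance in $\mathcal E$, which is less than one. For $h_1=0$, the variable $Z_1$ is centred Gaussian with variance $1+\omega^2/3$. So the limit vanishes only for $h_3=0$, and it tends to one as $h_3\to\infty$. If $n^2/N\to\infty$, restrict the observation to $[0,\sqrt{h_3N}]$ and let $h_3\to\infty$. This proves a).

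For fixed $h_3$, the expansion in Theorem 2 is quadratic in $(h_1,h_2)$, and $\mathcal E$ is a Gaussian shift. Its information for $h_1$ is $\frac{\tau^2}{c\omega^2}\int_0^1\tanh^2(\omega t)\,dt$, which gives c). $\square$

### 4.3 Local asymptotic normality beyond time $\sqrt N$

From now on $n\varepsilon=n/\sqrt N\to\infty$, so $\mu\asymp\bar\varepsilon$. With $\varphi=(\tanh\mu t,\ X^\nu,\ \sqrt\mu\,K[\bar\chi\,d\nu])$, formula (19) reads
$$\Delta^\circ=\frac{\tau'\Delta\vartheta}\mu\,\varphi_1-\Delta\tau\,\varphi_2+\frac{\tau'\sqrt\Sigma\,\Delta\varepsilon}{\sqrt\mu}\,\varphi_3.\tag{23}$$
Define $O_t^\mu=\sqrt\mu\int_0^te^{-\mu(t-s)}d\nu_s$.

**Lemma 7.** Uniformly in $\theta'$ as in Proposition 1, $\|\varphi_1-1\|$ and $\|\varphi_3-O^\mu\|$ tend to zero in $L^2(G_\theta)$. For every $\eta>0$ there is $c_\eta>0$ such that, for large $n$, the Gram matrix of $\varphi$ is within $\eta$ of $\operatorname{diag}(1,\frac c{2\tau},\frac12)$ with probability at least $1-Ce^{-c_\eta n\varepsilon}$.

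**Proof.** The bound on $\chi-1$ gives $|\bar\chi_t-1|\le C/(1+\mu t)$. So the variance of $\varphi_{3,t}-O_t^\mu$ is bounded, and it tends to zero as $\mu t\to\infty$. Since $n\mu\to\infty$, the first claim follows.

The covariance of $O_t^\mu$ and $X_t^\nu$ is $O(\sqrt\mu)$. Hence, for fixed $y\in\mathbb R^3$, the mean of $\|y\cdot\varphi\|^2$ tends to $y_1^2+\frac c{2\tau}y_2^2+\frac12y_3^2$. By (18), $\|y\cdot\varphi\|$ is a Lipschitz function of $\nu$ in the Cameron-Martin norm, with constant $C|y|/\sqrt{n\mu}$. Gaussian concentration and polarization finish the proof. $\square$

Let $\psi_n$ and $J$ be as in (2). Call $h\in\mathbb R^3$ *admissible* if the third component of $\theta+\psi_nh$ is an integer. The admissible values of $h_3$ form a lattice of mesh $\sqrt n\,N^{-5/4}$, which tends to zero.

**Theorem 3.** Let $N\to\infty$, $n/\sqrt N\to\infty$ and $n\le N^{2-\delta}$. For every bounded admissible sequence $h_n$, under $P_\theta$,
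$$\log\frac{dP_{\theta+\psi_nh_n}}{dP_\theta}=h_n^\top S_n-\frac12h_n^\top Jh_n+o_P(1),\qquad S_n\Longrightarrow\mathcal N(0,J),$$
where
$$S_n=\frac1{\sqrt n}\int_0^n\Big(\frac1{\sqrt\Sigma},\ -\frac{X_t^\nu}{\sqrt c},\ -\frac12\Big(\frac{\tau^2\Sigma}c\Big)^{1/4}O_t^\lambda\Big)^\top d\nu_t .$$
The same expansion holds for $\ell_n(\theta+\psi_nh_n)-\ell_n(\theta)$ along every bounded sequence, admissible or not.

**Proof.** Write $h=h_n$ and $\theta'=\theta+\psi_nh$. Then
$$\Delta\vartheta=\frac{h_1\varepsilon}{\sqrt n},\qquad\Delta\tau=\frac{h_2}{\sqrt n},\qquad\Delta\varepsilon=-\frac{h_3}2\sqrt{\frac\varepsilon n}\,(1+o(1)).$$
So $\rho=O(n^{-1/2})$ and $\lambda'/\lambda\to1$. In particular $\|O^\mu-O^\lambda\|\to0$ in $L^2(G_\theta)$.

Let $\mathbf s_t$ be the integrand of $S_n$. Proposition 1b), (23) and Lemma 7 give
$$\big\|\sqrt{n/c}\;\Delta b-h^\top\mathbf s\big\|\to0,\qquad\frac1n\int_0^n\mathbf s_t\mathbf s_t^\top dt\to J$$
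in $G_\theta$-probability. Now apply (16), the martingale central limit theorem and (13). $\square$

The local experiments converge to the Gaussian shift with information $J$, and every $h$ is a limit of admissible values. The Hájek-Le Cam minimax theorem ([IK], [LY]) therefore gives the following bound.

**Corollary 2.** Under the assumptions of Theorem 3, let $\mathcal L:\mathbb R^3\to[0,\infty)$ be continuous, bounded and subconvex. Every sequence of estimators $T_n$ based on $V$ satisfies
$$\lim_{C\to\infty}\ \liminf_{n\to\infty}\ \sup_{\substack{|h|\le C\\ h\text{ admissible}}}E_{\theta+\psi_nh}\,\mathcal L\big(\psi_n^{-1}(T_n-\theta-\psi_nh)\big)\ \ge\ \int\mathcal L\,d\mathcal N(0,J^{-1}).$$

### 4.4 Estimating $(\vartheta,\tau,N)$ efficiently

Let $\mathbb G_n$ be the grid of all $\theta'$ with $(\vartheta',\tau')\in\Theta$ and
$$N'=n^2/j^4\quad(j\in\mathbb N,\ 1\le j\le n^{3/8}),\qquad\vartheta'\in(nN')^{-1/2}\,\mathbb Z,\qquad\tau'\in n^{-1/2}\,\mathbb Z .$$
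Let $\bar\theta$ maximize $\ell_n$ on $\mathbb G_n$. Let $d_1,d_2,d_3$ be the diagonal entries of $\psi_n$, evaluated at $N=\bar\theta_3$. Write $\ell_i^\pm$ for the value of $\ell_n$ when the $i$-th coordinate of $\bar\theta$ is moved by $\pm d_i$. Define
$$\hat\theta_i=\bar\theta_i+d_i\,\frac{\ell_i^+-\ell_i^-}{2\,\big(2\ell_n(\bar\theta)-\ell_i^+-\ell_i^-\big)},\qquad i=1,2,3,\tag{24}$$
and put $\hat\theta=\bar\theta$ when this is undefined. The estimator is computed from $V$ through (14) and (15). It requires no knowledge of $N$, $\delta$ or $\Sigma$.

**Theorem 4.** Let $(\vartheta,\tau)$ be interior to $\Theta$, let $N\to\infty$, and assume $\sqrt N\log^2N\le n\le N^{2-\delta}$. In the Markov model,
$$\psi_n^{-1}(\hat\theta-\theta)=J^{-1}S_n+o_P(1).$$
Thus $\hat\theta$ attains the bound of Corollary 2, and
$$\Big(\sqrt{nN}\,(\hat\vartheta-\vartheta),\ \sqrt n\,(\hat\tau-\tau),\ \frac{\sqrt n}{N^{1/4}}\Big(\frac{\hat N}N-1\Big)\Big)\Longrightarrow\mathcal N\Big(0,\ \operatorname{diag}\Big(\Sigma,\ 2\tau,\ \frac8\tau\sqrt{\frac c\Sigma}\Big)\Big).$$

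**Proof.** By (13) it suffices to work under $G_\theta$.

1) The grid has $O(n^3)$ points, and $n\varepsilon\ge\frac14\log^2n$. Apply Lemma 7, (23) and Proposition 1a), with a union bound. With probability tending to one,
$$\|\Delta b\|\ge c_1\rho\qquad\text{for all }\theta'\in\mathbb G_n,$$
where $c_1>0$ is a constant.

By (16), $\exp\big(\frac12(\ell_n(\theta')-\ell_n(\theta))+\frac n{8c}\|\Delta b\|^2\big)$ is a stochastic exponential, so its mean is at most one. For $M>0$, with $c_2=c_1^2/(8c)$, it follows that
$$G_\theta\big(\ell_n(\theta')-\ell_n(\theta)\ge-M,\ \|\Delta b\|\ge c_1\rho\big)\le e^{M/2}e^{-c_2n\rho^2}.\tag{25}$$

2) Put $j_0=\sqrt{n\varepsilon}$. At a grid point $\varepsilon'=j^2/n$, and therefore
$$n(\Delta\varepsilon)^2/\bar\varepsilon\ge(j-j_0)^2,\qquad\bar\varepsilon/\varepsilon'\le(1+|j-j_0|)^2 .$$
For fixed $j$, summing $e^{-c_2n\rho^2/2}$ over $\vartheta'$ and $\tau'$ gives at most $C(\bar\varepsilon/\varepsilon')e^{-c_2(j-j_0)^2/2}$. So the sum over the whole grid is bounded. Hence the sum of (25) over grid points with $n\rho^2>R$ is at most $Ce^{M/2-c_2R/2}$.

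Since $j_0\to\infty$, the grid points with $n\rho^2\le R$ have bounded local parameters, and their number is bounded. Since $j_0=o(n^{3/8})$, there is such a point when $R$ is large enough. Its log-likelihood ratio is tight by Theorem 3. Choosing first $M$ and then $R$ large, we conclude that $n\rho^2$ is tight at $\theta'=\bar\theta$.

3) With arbitrarily high probability, $\bar\theta$ thus lies in a deterministic set of bounded cardinality with bounded local parameters. The expansion of Theorem 3 holds simultaneously at these points and at their neighbours in (24). Also $d_i/(\psi_n)_{ii}\to1$. With $\bar h=\psi_n^{-1}(\bar\theta-\theta)$, and since $J$ is diagonal,
$$\ell_i^+-\ell_i^-=2(S_{n,i}-J_{ii}\bar h_i)+o_P(1),\qquad2\ell_n(\bar\theta)-\ell_i^+-\ell_i^-=J_{ii}+o_P(1).$$
Substitution in (24) gives the expansion.

By Le Cam's third lemma, $\psi_n^{-1}(\hat\theta-\theta-\psi_nh_n)$ converges in law to $\mathcal N(0,J^{-1})$ under $P_{\theta+\psi_nh_n}$, for every bounded admissible sequence $h_n$. So the bound of Corollary 2 is attained. $\square$
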